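\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\korf}{\tilde{k}_{ORF}(x,y)}
\newcommand{\krff}{\tilde{k}_{RFF}(x,y)}

\title{Orthogonal Random Features:\\ Moments and Inequalities from One Differential Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Demni and Kadri expressed the mean and the variance of orthogonal random features through a normalized Bessel function, bounded the mean between two Gaussian kernels, and compared the variance with that of random Fourier features. We give a short proof of all four results which assumes no theorem about Bessel functions. The Fourier transform of the sphere solves a second-order differential equation. This equation identifies the moments of the estimator, and comparison with three explicit functions yields the inequalities, on intervals containing the original ones.
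\end{abstract}

\section{Introduction}

Random features replace a kernel by an average of simple random functions. Given frequencies $w_1,\dots,w_p\in\R^d$, the estimator of \citet{rr} is
\begin{equation}\label{eq:est}
\tilde{k}(x,y)=\frac1p\sum_{k=1}^p\cos\big(w_k^\top(x-y)\big),\qquad x,y\in\R^d.
\end{equation}
Independent standard Gaussian frequencies give the random Fourier features (RFF) of the Gaussian kernel. Mutually orthogonal frequencies give the orthogonal random features (ORF) of \citet{yu}. For frequencies that are columns of a Haar orthogonal matrix, \citet{dk} established two explicit forms, for the mean and for the variance, and an inequality for each.

Their proof of the explicit forms uses the densities of one and of two coordinates on the sphere, Poisson's integral, and a double integral evaluated term by term. It is known that the double integral can be avoided. The covariance of two orthogonal features is contained in a formula of \citet{geom}, restated in \citet[Theorem~5]{luo}. It can be computed by noting that $w_k\pm w_l$ is isotropic and evaluating one angular integral, as in \citet{simplex,couplings}. We borrow this use of isotropy.

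The inequalities are the harder part. For them, \citet{dk} use the Weierstrass product of the Bessel function, the first Rayleigh sum, a Mittag-Leffler expansion, an estimate of \citet{freitas} for sums over the zeros, and two lower bounds for the first zero \citep{im,watson}. The related two-sided bounds of \citet{bm} also rest on expansions over the zeros, and need a separate estimate of the first zero to become explicit.

We replace all these ingredients, including the angular integral, by Bessel's differential equation.
\begin{itemize}
\item We obtain every moment of the ORF estimator from one identity, without writing a density or evaluating an integral. The variance reduces to counting pairs of signed basis vectors.
\item We obtain the inequalities by applying Sturm's comparison argument to three functions. Each required sign is that of a perfect square. This is the main simplification.
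\item We replace the four constants that describe the intervals in \citet{dk} by expressions in one number, $A_d=\frac12\sqrt{d(d+8)}$, with no loss in any dimension.
\end{itemize}

Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:main} states and discusses the results. Section~\ref{sec:num} tabulates the intervals, and Section~\ref{sec:conc} concludes. The appendices contain complete proofs.

\section{Notation and preliminaries}\label{sec:not}

Fix integers $d\ge2$ and $1\le p\le d$, and points $x,y\in\R^d$. Put $z=\|x-y\|$. Let $O$ be a Haar orthogonal $d\times d$ matrix and let $U$ be uniform on the unit sphere of $\R^d$. We write $\korf$ for \eqref{eq:est} when $w_1,\dots,w_p$ are the first $p$ columns of $O$, and $\krff$ when they are independent standard Gaussian vectors. As in \citet{dk}, the word \emph{bias} refers to the mean of the estimator.

The Gaussian characteristic function and the identity $2\cos^2t=1+\cos2t$ give\footnote{This is Lemma~1 of \citet{yu}. Theorem~1 of \citet{dk} prints $e^{-z^2/2}$ in place of $e^{-z^2}$ in the variance; their Appendix~D uses the correct value.}
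\begin{equation}\label{eq:rff}
\E[\krff]=e^{-z^2/2},\qquad
V[\krff]=\frac1p\Big(\frac{1+e^{-2z^2}}2-e^{-z^2}\Big)=\frac{(1-e^{-z^2})^2}{2p}.
\end{equation}

The normalized Bessel function $j=j_{d/2-1}$ is defined by
\begin{equation}\label{eq:series}
j(t)=\sum_{n\ge0}\frac{(-1)^n\,\Gamma(d/2)}{n!\,\Gamma(n+d/2)}\Big(\frac t2\Big)^{2n}.
\end{equation}
Let $a$ be its first positive zero, so that $j>0$ on $[0,a)$. We do not need to know that it exists: if it did not, we would set $a=\infty$ and read $[0,a]$ as $[0,\infty)$. Finally, set
\[
Lu(t)=u''(t)+\frac{d-1}{t}\,u'(t)+u(t)\quad(t>0),\qquad A=A_d=\tfrac12\sqrt{d(d+8)}.
\]
Thus $L$ is the operator $\Delta+1$ acting on radial functions on $\R^d$, and $A^2\ge5$.

\section{Main results}\label{sec:main}

The four statements below contain, in order, Theorem~2, Proposition~3, Theorem~4 and Proposition~6 of \citet{dk}.

\begin{theorem}[Bias and higher moments]\label{th:mean}
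We have $\E[\korf]=j(z)$. More generally, let $S=\{\pm e_1,\dots,\pm e_p\}$, where $e_1,\dots,e_d$ is the canonical basis of $\R^d$. For every integer $n\ge1$,
\begin{equation}\label{eq:mom}
\E[\korf^n]=\frac1{(2p)^n}\sum_{\xi_1,\dots,\xi_n\in S}j\big(z\,\|\xi_1+\dots+\xi_n\|\big).
\end{equation}
\end{theorem}

\begin{proof}[Sketch of proof]
The estimator and its powers are averages of plane waves evaluated at a uniform point of a sphere. The Fourier transform of the unit sphere is annihilated by $\Delta+1$, which forces its power series to be \eqref{eq:series}. See Appendix~\ref{app:mean}.
\end{proof}

The same argument shows that $Lj=0$, and this is what we use to bound the bias.

\begin{proposition}\label{prop:mean}
For $0\le z\le\sqrt{A^2-2}$,
\begin{equation}\label{eq:meanbd}
e^{-z^2/2}\le\E[\korf]\le e^{-z^2/(2d)}.
\end{equation}
The right-hand inequality persists until the second positive zero of $j$. Moreover, $\sqrt{A^2-2}$ is at least as large as each of
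\[
b_d=2^{1/4}d^{3/4}\sqrt{1-\frac4{2\sqrt2\,d^{3/2}-d}}\quad(d\ge2),\qquad
c_d=\sqrt{\frac{d^2}4-1}\,\sqrt{1-\frac8{d^2-2d-4}}\quad(d\ge5).
\]
\end{proposition}

\begin{proof}[Sketch of proof]
On $[0,a]$, a function $u$ with $u(0)=1$ lies above $j$ if $Lu\ge0$, and below $j$ if $Lu\le0$. This gives
\[
(1-t^2/A^2)\,e^{-t^2/(d+8)}\le j(t)\le e^{-t^2/(2d)}.
\]
The left side is positive before $A$, so $a\ge A$. By convexity, it is at least $e^{-t^2/2}$ when $t^2\le A^2-2$. See Appendix~\ref{app:meanbd}.
\end{proof}

The comparison principle is Sturm's, and locating a first zero with a positive test function is the idea behind the eigenvalue bound of \citet{barta}. The estimate $a\ge A$ is also known. With $\nu=d/2-1$, it reads $a^2\ge(\nu+1)(\nu+5)$, an inequality of \citet{lorch}. The saving here comes from the choice of a single minorant that proves both this estimate and the Gaussian lower bound.

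We turn to the variance.

\begin{theorem}[Variance]\label{th:var}
For all $x,y\in\R^d$,
\begin{equation}\label{eq:var}
V[\korf]=\frac1p\left\{\frac{1+j(2z)}2+(p-1)\,j(\sqrt2z)-p\,j(z)^2\right\}.
\end{equation}
\end{theorem}

\begin{proof}[Sketch of proof]
Take $n=2$ in \eqref{eq:mom}. Two elements of $S$ are opposite, equal or orthogonal. See Appendix~\ref{app:var}.
\end{proof}

As noted by \citet{dk}, inserting \eqref{eq:meanbd} into \eqref{eq:var} bounds the variance on both sides by exponentials. This substitution requires $2z$, and not only $z$, to lie in the interval of Proposition~\ref{prop:mean}. The comparison with RFF needs one more test function.

\begin{proposition}\label{prop:var}
For $0\le z\le A/2$,
\begin{equation}\label{eq:varbd}
V[\korf]\le\frac{(1-j(z)^2)^2}{2p}\le V[\krff].
\end{equation}
Moreover, $A/2\ge\max(\alpha_d,\beta_d)$, where $\alpha_d=(d/2)^{3/4}$ and $\beta_d=\frac12\sqrt{d^2/4-1}$.
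\end{proposition}

\begin{proof}[Sketch of proof]
The operator $L$ sends $j(t/\sqrt2)^2$ to $j'(t/\sqrt2)^2\ge0$. Hence $j(t)\le j(t/\sqrt2)^2$ on $[0,a]$, which bounds both $j(\sqrt2z)$ and $j(2z)$ in \eqref{eq:var}. See Appendix~\ref{app:varbd}.
\end{proof}

The middle term of \eqref{eq:varbd} is taken from \citet{dk}, who reach it by comparing infinite products factor by factor.

\section{Numerical illustrations}\label{sec:num}

The table compares the endpoints of our intervals with those stated by \citet{dk}, rounded to three decimals. The gains are small, and no proof depends on these values.

\begin{center}
\begin{tabular}{r|rr|rr}
 & \multicolumn{2}{c|}{Bias bounds} & \multicolumn{2}{c}{Variance comparison}\\
$d$ & Demni--Kadri & $\sqrt{A^2-2}$ & Demni--Kadri & $A/2$\\ \hline
2 & 1.155 & 1.732 & 1.000 & 1.118\\
10 & 6.517 & 6.557 & 3.344 & 3.354\\
100 & 49.970 & 51.942 & 24.995 & 25.981\\
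300 & 149.990 & 151.980 & 74.998 & 75.993
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conc}

The explicit forms and the inequalities for ORF all follow from rotation invariance and the equation $Lj=0$. The equation determines the series of $j$, and one Wronskian identity turns it into the required bounds. No product or partial fraction expansion, and no prior information about the zeros, is needed.

\begin{thebibliography}{99}

\bibitem[Baricz and Mehrez(2017)]{bm}
\'A.~Baricz and K.~Mehrez. Redheffer type bounds for Bessel and modified Bessel functions of the first kind. arXiv:1701.08446, 2017.

\bibitem[Barta(1937)]{barta}
J.~Barta. Sur la vibration fondamentale d'une membrane. \emph{C. R. Acad. Sci. Paris}, 204:472--473, 1937.

\bibitem[Choromanski et~al.(2018)]{geom}
K.~Choromanski, M.~Rowland, T.~Sarlos, V.~Sindhwani, R.~E. Turner and A.~Weller. The geometry of random features. \emph{AISTATS}, PMLR 84:1--9, 2018.

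\bibitem[Demni and Kadri(2024)]{dk}
N.~Demni and H.~Kadri. Orthogonal random features: explicit forms and sharp inequalities. \emph{Transactions on Machine Learning Research}, 2024. arXiv:2310.07370.

\bibitem[Freitas(2021)]{freitas}
P.~Freitas. Sharp bounds for the modulus and related quantities of Bessel zeros, 2021; cited here as it is used in Appendix~B of Demni and Kadri (2024), which invokes its Theorem~2.1. (Descriptive title; see that paper for the bibliographic details.)

\bibitem[Ismail and Muldoon(1988)]{im}
M.~E.~H. Ismail and M.~E. Muldoon. On the variation with respect to a parameter of zeros of Bessel and $q$-Bessel functions. \emph{J. Math. Anal. Appl.}, 135:187--207, 1988.

\bibitem[Lorch(1993)]{lorch}
L.~Lorch. Some inequalities for the first positive zeros of Bessel functions. \emph{SIAM J. Math. Anal.}, 24:814--823, 1993.

\bibitem[Luo et~al.(2021)]{luo}
Q.~Luo, K.~Fang, J.~Yang and X.~Huang. Towards unbiased random features with lower variance for stationary indefinite kernels. arXiv:2104.06204, 2021.

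\bibitem[Rahimi and Recht(2007)]{rr}
A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.

\bibitem[Reid et~al.(2023)]{simplex}
I.~Reid, K.~Choromanski, V.~Likhosherstov and A.~Weller. Simplex random features. \emph{ICML}, 2023. arXiv:2301.13856.

\bibitem[Reid et~al.(2024)]{couplings}
I.~Reid, S.~Markou, K.~Choromanski, R.~E. Turner and A.~Weller. Variance-reducing couplings for random features. arXiv:2405.16541, 2024.

\bibitem[Watson(1944)]{watson}
G.~N. Watson. \emph{A Treatise on the Theory of Bessel Functions}. Second edition, Cambridge University Press, 1944.

\bibitem[Yu et~al.(2016)]{yu}
F.~X. Yu, A.~T. Suresh, K.~Choromanski, D.~Holtmann-Rice and S.~Kumar. Orthogonal random features. \emph{NIPS}, 2016. arXiv:1610.09072.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:mean}}\label{app:mean}

We first prove the classical facts
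\begin{equation}\label{eq:sphere}
\E[e^{i\theta^\top U}]=j(\|\theta\|)\quad(\theta\in\R^d),\qquad Lj=0.
\end{equation}
By rotation invariance, the expectation equals $\varphi(\|\theta\|)$, where $\varphi(t)=\E[e^{itU_1}]$. Since $U_1$ is bounded and symmetric, $\varphi(t)=\sum_{n\ge0}\gamma_nt^{2n}$ is entire, with $\gamma_0=1$. Taking the Laplacian in $\theta$ under the expectation multiplies the integrand by $-\|U\|^2=-1$. Hence $L\varphi=0$, that is,
\[
2n(2n+d-2)\,\gamma_n=-\gamma_{n-1},\qquad n\ge1.
\]
The coefficients of \eqref{eq:series} obey the same recursion and also start at $1$. So $\varphi=j$, proving \eqref{eq:sphere}.

The vector $O^\top(x-y)$ has norm $z$ and a rotation-invariant law, so it is distributed as $zU$. Its first $p$ coordinates are the numbers $w_k^\top(x-y)$. Therefore $\korf$ has the law of
\[
\frac1p\sum_{k=1}^p\cos(zU_k)=\frac1{2p}\sum_{\xi\in S}e^{iz\,\xi^\top U}.
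\]
Expanding the $n$th power and applying \eqref{eq:sphere} gives \eqref{eq:mom}. For $n=1$, every term equals $j(z)$. \qed

\section{Proof of Proposition~\ref{prop:mean}}\label{app:meanbd}

\begin{lemma}[Sturm comparison]\label{lem:sturm}
Let $u\in C^2([0,\infty))$ with $u(0)=1$. If $Lu\ge0$, then $u\ge j$ on $[0,a]$. If $Lu\le0$, then $u\le j$ on $[0,a]$.
\end{lemma}

\begin{proof}
The function $W=t^{d-1}(u'j-uj')$ vanishes at $0$, and
\[
W'=t^{d-1}(j\,Lu-u\,Lj)=t^{d-1}j\,Lu.
\]
If $Lu\ge0$, then $W\ge0$ on $(0,a)$, so $(u/j)'=W/(t^{d-1}j^2)\ge0$ there. As $u/j$ starts at $1$, we get $u\ge j$ on $[0,a)$, and at $a$ by continuity. If $Lu\le0$, these inequalities are reversed.
\end{proof}

For the Gaussian $g(t)=e^{-\lambda t^2/2}$, we have
\begin{equation}\label{eq:gauss}
g'=-\lambda t\,g,\qquad Lg=(\lambda^2t^2+1-\lambda d)\,g.
\end{equation}

\paragraph{Upper bound.}
For $\lambda=1/d$, we get $Lg=(t/d)^2g\ge0$. Thus $j(t)\le e^{-t^2/(2d)}$ on $[0,a]$. The equation $Lj=0$ reads $(t^{d-1}j')'=-t^{d-1}j$, so $j'(a)<0$. Hence $j\le0$ from $a$ to the next zero, and the bound holds there too.

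\paragraph{Lower bound.}
Now take $\lambda=2/(d+8)$. The constants $\lambda$ and $A$ are chosen so that
\[
2d=4\lambda A^2\qquad\text{and}\qquad 1-\lambda(d+4)=-\lambda^2A^2.
\]
The product rule, \eqref{eq:gauss} and these two relations give
\begin{align*}
L\big[(A^2-t^2)g\big]
&=(A^2-t^2)\,Lg+(4\lambda t^2-2d)\,g\\
&=(A^2-t^2)\big(\lambda^2t^2+1-\lambda(d+4)\big)\,g
=-\lambda^2(A^2-t^2)^2\,g\le0.
\end{align*}
By Lemma~\ref{lem:sturm},
\begin{equation}\label{eq:minor}
(1-t^2/A^2)\,e^{-t^2/(d+8)}\le j(t),\qquad t\in[0,a].
\end{equation}
If $a<A$, the left side would be positive at $t=a$, where $j$ vanishes. So $a\ge A$, and both \eqref{eq:minor} and the upper bound hold on $[0,A]$.

Put $T=A^2-2\ge3$. Since $\frac1{d+8}+\frac25\le\frac12$, the lower bound in \eqref{eq:meanbd} follows from \eqref{eq:minor} once we show that
\[
1-s/A^2\ge e^{-2s/5},\qquad 0\le s\le T.
\]
The left side is affine and the right side is convex, so it suffices to check the endpoints. Equality holds at $s=0$. At $s=T$ the left side is $(1+T/2)^{-1}$, and
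\[
e^{2T/5}\ge1+\tfrac25T+\tfrac2{25}T^2\ge1+\tfrac12T,
\]
because $T\ge3$.

\paragraph{The intervals.}
Let $r_1=2^{1/4}d^{3/4}$ and $r_2=\sqrt{d^2/4-1}$. Then
\begin{equation}\label{eq:r}
r_1\le A\qquad\text{and}\qquad r_2\le A,
\end{equation}
the first inequality being $2\sqrt{8d}\le d+8$. Taking $r=r_1$ or, for $d\ge5$, $r=r_2$, we have $0<2r^2-d<2r^2$. The number $b_d^2$, respectively $c_d^2$, equals
\[
r^2-\frac{4r^2}{2r^2-d}\le r^2-2\le A^2-2.
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{th:var}}\label{app:var}

Fix $\xi_1\in S$. As $\xi_2$ runs over $S$, the norm $\|\xi_1+\xi_2\|$ equals $0$ once, $2$ once, and $\sqrt2$ in the other $2p-2$ cases. So \eqref{eq:mom} gives
\[
\E[\korf^2]=\frac{1+j(2z)+(2p-2)\,j(\sqrt2z)}{2p}.
\]
Subtracting $j(z)^2$ yields \eqref{eq:var}. \qed

\section{Proof of Proposition~\ref{prop:var}}\label{app:varbd}

Let $u(t)=j(s)^2$, where $s=t/\sqrt2$. Then $u'(t)/t=j(s)j'(s)/s$ and $u''(t)=j'(s)^2+j(s)j''(s)$, so
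\[
Lu(t)=j'(s)^2+j(s)\,(Lj)(s)=j'(s)^2\ge0.
\]
By Lemma~\ref{lem:sturm}, $0\le j(t)\le j(t/\sqrt2)^2$ on $[0,a]$.

Let $z\le A/2$ and put $m=j(z)^2$. Since $2z\le A\le a$, we may take $t=\sqrt2z$ and $t=2z$ to get
\[
0\le j(\sqrt2z)\le m,\qquad j(2z)\le j(\sqrt2z)^2\le m^2.
\]
Also $z^2\le A^2/4\le A^2-2$, so $e^{-z^2}\le m\le1$ by Proposition~\ref{prop:mean}. Now \eqref{eq:var} and \eqref{eq:rff} give
\[
p\,V[\korf]\le\frac{1+m^2}2+(p-1)m-pm=\frac{(1-m)^2}2\le\frac{(1-e^{-z^2})^2}2=p\,V[\krff].
\]
Finally, $\alpha_d=r_1/2$ and $\beta_d=r_2/2$ are at most $A/2$ by \eqref{eq:r}. \qed

\begin{remark}
Within their proof, \citet{dk} obtain \eqref{eq:varbd} on the non-explicit interval $[0,a/2]$. One more square recovers this as well. For $h(t)=1-2t^2/(d+2)^2$, we have
\[
L(h^2)=h^2-\frac{8d\,h}{(d+2)^2}+\frac{16(1-h)}{(d+2)^2}=\Big(h-\frac4{d+2}\Big)^2\ge0.
\]
So $j\le h^2$ on $[0,a]$, which forces $a^2\le(d+2)^2/2$. Hence $z\le a/2$ implies $z^2\le(d+2)^2/8\le A^2-2$. The proof above used only $2z\le a$ and $z^2\le A^2-2$, so it applies unchanged.
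\end{remark}

\end{document}
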